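# A Critical Dimension for Asymptotic Normality in Smoothed Censored Quantile Regression with Infinite-Variance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asymptotic normality of a regression estimator usually requires that there be few enough covariates. We show that inverse-censoring-weighted smoothed quantile regression can require that there be many. The model has a fixed block of covariates and $p$ further independent sub-Gaussian covariates with zero coefficients, where $p\to\infty$ and $p/n\to0$. Under regularity conditions that allow the weights to have infinite variance, we prove a Bahadur representation for these $p$ coefficients in which the score of each observation is clipped at its own error. Suppose further that the observed times have slowly varying upper quantiles and that a very large observation is uncensored with limiting probability $\pi\in(0,1/2)$. Then there is a critical dimension $n^{\pi+o(1)}$. With known or accurately fitted weights, each of the $p$ estimates has a stable limit below this dimension, a non-normal infinitely divisible limit at it, and a normal limit at a faster rate above it. Kaplan–Meier weights have the same first-order behavior above it and a different, finite-variance limit below it. When the $p$ covariates are Gaussian, one $t$-statistic is asymptotically standard normal in all three regimes. The results extend to coefficients of size $p^{-1/2}$ in dense Gaussian models.

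**Keywords:** censored quantile regression; convolution smoothing; inverse probability weighting; stable law; increasing dimension

**MSC:** 62N01; 62N02; 62E20

## 1. Introduction

The linear quantile regression model describes the conditional $\tau$-quantile of a response $y$, for a fixed $\tau\in(0,1)$, by

$$F^{-1}_{y|\boldsymbol x}(\tau)=\boldsymbol x^T\boldsymbol\beta^*. \tag{1}$$

When $y$ is right-censored, a convex objective is obtained by dividing the loss of each uncensored observation by its probability of being observed [1]. Convolution smoothing, introduced by Fernandes et al. [2], makes the quantile loss differentiable and preserves its convexity. He et al. studied it in increasing dimension for complete data [3] and for sequential estimating equations with censored data [4]. Wang et al. [5] combined it with inverse censoring weights. For sub-Gaussian covariates and a parametric censoring model, they obtained asymptotic normality when $p^8/n^3\to0$. They left the theory for Kaplan–Meier (KM) weights open.

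The proofs in [5] use a uniform bound on the weights (see the proof of their Lemma A2). The stated tail condition is much weaker: the largest observation must have a positive probability of being uncensored. Under that condition the weights may have infinite variance, as they do in the simulations of [5] with $t(4)$ errors and exponential censoring. We ask how the dimension affects the estimator when the weights have infinite variance.

Such weights are well understood for parameters of fixed dimension. Khan and Tamer [6] showed that they slow convergence. Ma and Wang [7] proved that a weighted mean has a stable, infinitely divisible or normal limit according to how heavily the analyst trims it. Avella-Medina et al. [8] obtained stable and infinitely divisible limits for weighted quantiles, and Pournaderi [9] obtained stable limits in weighted conformal prediction. When $p$ is proportional to $n$, M-estimators are described by proximal maps [10], also with bootstrap weights [11] or heavy-tailed covariates [12]. To our knowledge, the range $1\ll p\ll n$ has not been described for weighted quantile regression with infinite-variance weights.

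In that range the dimension does the trimming. An observation with a very large weight is fitted almost exactly, after which a further increase in its weight has almost no effect. Our contributions, under the conditions of Section 2, are as follows.

1. For the coefficients of $p$ independent inactive covariates, we prove a clipped Bahadur representation. It holds throughout $p\to\infty$, $p=o(n)$, for every bandwidth tending to zero, and for both parametric and KM weights.
2. Under a tail condition, we find the limit laws of these coefficients. The exponent $\pi$ of the critical dimension is the limit of the probability in the tail condition of [5].
3. We give a standard error that needs no knowledge of the regime, and extend the results to small coefficients in dense Gaussian models.

The proximal description of fitted residuals comes from [10]. Variance estimates based on fitted scores appear in [13], and the rotation argument for Gaussian designs appears in [14].

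Section 2 states the assumptions and theorems, and Section 3 gives examples. Sections 4 and 5 contain the discussion and conclusions. The proofs are in Appendix A.

## 2. Methods

Let $(\boldsymbol v_i,y_i,c_i)$, $i\le n$, be independent copies of $(\boldsymbol v,y,c)$, whose law does not depend on $n$. The vector $\boldsymbol v\in\mathbb R^d$ may contain an intercept. The censoring variable $c$ is independent of $(\boldsymbol v,y)$, and

$$y=\boldsymbol v^T\boldsymbol\gamma^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid\boldsymbol v)=\tau .$$

Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n\in\mathbb R^p$ be independent of these variables. Their entries $\xi_{ij}$ are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1. Thus (1) holds with $\boldsymbol x_i=(\boldsymbol v_i,\boldsymbol\xi_i)$ and $\boldsymbol\beta^*=(\boldsymbol\gamma^*,\boldsymbol 0)$.

We observe $\boldsymbol x_i$, $z_i=\min(y_i,c_i)$ and $\delta_i=\mathbb I(y_i\le c_i)$. Write $\bar F$, $\bar G=1-G$ and $\bar H=\bar F\bar G$ for the survival functions of $y$, $c$ and $z$. Given an estimate $\hat G$ with values in $[0,1]$, computed from the pairs $(z_i,\delta_i)$, put

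$$w_i=\frac{\delta_i}{\bar G(z_i)},\qquad \omega_i=\frac{\bar G(z_i)}{1-\hat G(z_i-)},\qquad \hat w_i=\omega_iw_i .$$

Let $\psi(e)=\tau-\mathbb I(e<0)$, $\rho_\tau(e)=e\psi(e)$, $K_h=h^{-1}K(\cdot/h)$ and $\ell_h=\rho_\tau*K_h$. The estimator $\hat{\boldsymbol\beta}=(\hat{\boldsymbol\gamma},\hat{\boldsymbol b})$ of [5, Equation (3)] minimizes

$$Q_h(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\hat w_i\,\ell_h(z_i-\boldsymbol x_i^T\boldsymbol\beta). \tag{2}$$

Ties are broken by minimizing $\sum_i(\boldsymbol x_i^T\boldsymbol\beta)^2$. We set $\hat{\boldsymbol\beta}=\boldsymbol 0$ if the set of minimizers is empty or unbounded. Norms are Euclidean or operator norms, and $V=1+\|\boldsymbol v\|$. The assumptions are as follows.

**C1.** $K$ is a symmetric density with finite variance, and $|s|K(s)\to0$ as $|s|\to\infty$. Moreover, $0<h\to0$, $p\to\infty$ and $p/n\to0$.

**C2.** $\mathbb EV^2+\mathbb E|\varepsilon|<\infty$. The conditional density $f(\cdot|\boldsymbol v)$ of $\varepsilon$ is continuous at 0 and bounded by a constant $\bar f$. The matrix $\boldsymbol J_v=\mathbb E\{f(0|\boldsymbol v)\boldsymbol v\boldsymbol v^T\}$ is positive definite. Put $f_0=\mathbb Ef(0|\boldsymbol v)$.

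**C3.** $G$ is continuous, $\bar H>0$ on $\mathbb R$, and $\mathbb E\{w^2V^2\mathbb I(|\varepsilon|\le\zeta V)\}<\infty$ for some $\zeta>0$.

**C4.** Either **(P)** $\max_i|\log\omega_i|=o_P(1)$, or **(KM)** $\hat G$ is the Kaplan–Meier estimator.

**Remark 1.** Condition C3 restricts the weights only near the true quantile. Its moment requirement is automatic when $\boldsymbol v$ is bounded. Case (P) includes known $G$ and the parametric fit of Section 3.

Let $\lambda=p/(nf_0)$. Define the clipped scores and their scales by

$$u_i=\operatorname{sign}(\varepsilon_i)\min\{|\varepsilon_i|,\ \lambda\hat w_i|\psi(\varepsilon_i)|\},\qquad R=\frac{\|\boldsymbol u\|}{\sqrt p},\qquad \sigma_n=\frac{\|\boldsymbol u\|}{p}. \tag{3}$$

Also put $\hat e_i=z_i-\boldsymbol x_i^T\hat{\boldsymbol\beta}$ and $\hat u_i=\lambda\hat w_i\ell_h'(\hat e_i)$.

**Theorem 1** (Clipped Bahadur representation)**.** *Under C1–C4, $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|=o_P(1)$, $\|\hat{\boldsymbol b}\|/R\to1$ in probability, and*

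$$\Big\|\hat{\boldsymbol b}-\frac1p\sum_iu_i\boldsymbol\xi_i\Big\|=o_P(R),\qquad \hat b_1=\frac1p\sum_iu_i\xi_{i1}+o_P(\sigma_n). \tag{4}$$

*Moreover, $\|\hat{\boldsymbol u}-\boldsymbol u\|=o_P(\|\boldsymbol u\|)$.*

Without the term $|\varepsilon_i|$ in the minimum, (4) would be the classical linear representation. The last assertion says that the fitted scores reproduce the clipping. This suggests the following estimates, where $h_0=(p/n)^{1/5}$:

$$\hat f=\frac1{2nh_0}\sum_i\min(\hat w_i,h_0^{-1})\,\mathbb I(|\hat e_i|\le h_0),\qquad \hat\sigma^2=\frac1{n^2\hat f^2}\sum_i\hat w_i^2\ell_h'(\hat e_i)^2 .$$

**Theorem 2** (Studentization)**.** *Under C1–C4, $\hat\sigma/\sigma_n\to1$ in probability. If the $\xi_{ij}$ are Gaussian, or if $\max_i|u_i|=o_P(\|\boldsymbol u\|)$, then $\hat b_1/\hat\sigma\Rightarrow N(0,1)$.*

The law of $\hat b_1$ itself depends on the tail. For $s>1$, let $q(s)=\inf\{t:\bar H(t)\le1/s\}$.

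**C5.** $\mathbb P(\delta=1\mid z=t)\to\pi\in(0,1/2)$ as $t\to\infty$. The function $q$ is slowly varying, and $\mathbb E(V^2\mid y)$ is bounded.

Put $\alpha=1/(1-\pi)\in(1,2)$ and

$$r_n=\frac{\tau\bar F(q(n))}{f_0}=n^{-\pi+o(1)},\qquad p^*(s)=\frac{f_0\,q(s)}{\tau\bar F(q(s))}=s^{\pi+o(1)}. \tag{5}$$

Take three independent sequences: the arrival times $\Gamma_k$ of a unit Poisson process, i.i.d. Bernoulli($\pi$) variables $B_k$, and i.i.d. copies $\xi_k'$ of $\xi_{11}$. Define

$$W_k=\begin{cases}B_k\Gamma_k^{\pi-1}&\text{in case (P)},\\[1mm] B_k\displaystyle\lim_{l\to\infty}l^{\pi-1}\prod_{j=k+1}^l\Big(1-\frac{1-B_j}j\Big)^{-1}&\text{in case (KM)}.\end{cases}$$

**Theorem 3** (Critical dimension)**.** *Assume C1–C5.*

*(i) If $p/p^*(n)\to\kappa\in[0,\infty)$, then, with $1/0=\infty$,*

$$\hat b_1/r_n\Rightarrow Z_\kappa=\sum_{k\ge1}\min(W_k,1/\kappa)\,\xi'_k .$$

*In case (P), $Z_\kappa$ is infinitely divisible and non-normal, and $Z_0$ is strictly $\alpha$-stable. In case (KM), $Z_\kappa$ has finite variance, and it is non-normal if the $\xi_{ij}$ are Gaussian.*

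*(ii) If $p/p^*(n)\to\infty$, choose $m_n\to\infty$ with $p^*(m_n)/m_n\sim p/n$, and put*

$$s_n^2=\frac{2\pi(1-\pi)}{1-2\pi}\cdot\frac{n\,q(m_n)^2}{m_n\,p^2}=\frac1n\Big(\frac np\Big)^{2-\alpha+o(1)}. \tag{6}$$

*Then $s_n=o(r_n)$, and both $\hat b_1/s_n$ and $\hat b_1/\hat\sigma$ converge in law to $N(0,1)$. The estimates $\hat b_1$ computed with (P) and (KM) weights differ by $o_P(s_n)$.*

*(iii) In case (P), and in case (KM) with Gaussian $\xi_{ij}$, the estimate $\hat b_1$ converges to $N(0,1)$ after some deterministic centering and scaling if and only if $p/p^*(n)\to\infty$.*

For Gaussian designs the coefficients need not vanish, and the user need not know a division into two blocks. Consider

$$y=\beta_0+\boldsymbol X^T\boldsymbol\beta_1+\varepsilon,\qquad \boldsymbol X\sim N_{p+1}(\boldsymbol 0,\boldsymbol\Sigma), \tag{7}$$

where $\boldsymbol\Sigma$ is positive definite and $\boldsymbol X,\varepsilon,c$ are independent. The laws of $\varepsilon$ and $c$, the intercept $\beta_0$, and $\varsigma^2=\boldsymbol\beta_1^T\boldsymbol\Sigma\boldsymbol\beta_1>0$ are fixed. Let $(\hat\beta_0,\hat{\boldsymbol\beta}_1)$ minimize (2) with covariates $(1,\boldsymbol X_i)$.

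**Theorem 4** (Dense Gaussian models)**.** *In model (7), assume C1–C5 with $\boldsymbol v=(1,\boldsymbol X^T\boldsymbol\beta_1/\varsigma)$. Suppose that $\varepsilon$ has a Lipschitz density, that $h^4=o(p/n)$, and, in case (P), that $\max_i|\log\omega_i|=O_P(r_n)$. Let $\boldsymbol a$ be deterministic, with $\boldsymbol a^T\boldsymbol\Sigma^{-1}\boldsymbol a=1$ and $\boldsymbol a^T\boldsymbol\beta_1=O(p^{-1/2})$. Then the conclusions of Theorems 2 and 3 for Gaussian $\xi_{ij}$ hold with $\boldsymbol a^T(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_1)$ in place of $\hat b_1$.*

**Remark 2.** The bandwidth $h=\{(p+\log n)/n\}^{2/5}$ of [3,5] is allowed. If $\boldsymbol\Sigma=\boldsymbol I$ and $\boldsymbol\beta_1$ is proportional to $(1,\dots,1)$, Theorem 4 covers every slope.

## 3. Examples

We use model (7) with the censoring family and two of the error laws simulated in [5]. The calculations in this section are analytic.

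Let $c-c_0$ be exponential with rate $\mu$. The maximum likelihood estimates are

$$\hat c_0=\min\{z_i:\delta_i=0\},\qquad \hat\mu=\sum_i(1-\delta_i)\Big/\sum_i(z_i-\hat c_0)_+ .$$

Their errors are $O_P(n^{-1})$ and $O_P(n^{-1/2})$, and $\max_iz_i=O_P(\log n)$. Hence $\max_i|\log\omega_i|=O_P(n^{-1/2}\log n)$. Condition C3 holds because $V$ has all exponential moments.

### 3.1. Laplace Errors

Let $\varepsilon$ be standard Laplace, shifted to have $\tau$-quantile zero, and let $\mu>1$. The density of $y$ is asymptotic to a multiple of $e^{-t}$, so $\pi=1/(1+\mu)$ and $q(s)\sim\pi\log s$. Since $e^{-|s|}\le f(t-s)/f(t)\le e^{|s|}$, Bayes' formula shows that $\mathbb E(V^2\mid y)$ is bounded. Table 1 gives the resulting behavior of the slopes covered by Theorem 4.

**Table 1.** Limit behavior with Laplace errors, for $p\to\infty$ and $p=o(n)$.

| Dimension | Order of the error | Parametric weights | KM weights |
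|---|---|---|---|
| $p\ll n^\pi\log n$ | $n^{-\pi}$ | stable, infinite variance | non-normal, finite variance |
| $p\sim Cn^\pi\log n$ | $n^{-\pi}$ | non-normal, infinitely divisible | non-normal, finite variance |
| $p\gg n^\pi\log n$ | $n^{-1/2}\{\frac np\log\frac np\}^{1-\alpha/2}$ | normal | the same normal law |

For $\mu=3/2$ we have $\pi=2/5>3/8$. In that case normality fails for every $p\to\infty$ with $p^8/n^3\to0$. It holds for $p\sim n^{0.7}$, where the error falls from order $n^{-0.4}$ to $n^{-0.45+o(1)}$. The value of $\pi$ does not depend on $c_0$, so the overall censoring proportion may be arbitrarily small.

### 3.2. Student Errors

With $t(4)$ errors, $\mathbb Ew^{1+s}=\infty$ for every $s>0$, and C5 fails because $\pi=0$. Conditions C2–C4 still hold. Theorems 1 and 2 therefore apply to the directions of $\boldsymbol X$ that are independent of $\boldsymbol X^T\boldsymbol\beta_1$.

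## 4. Discussion

The simulations in [5] favor parametric weights over KM weights. In the setting of Theorem 3, the two are equivalent to first order above the critical dimension. Below it, the limit has finite variance with KM weights and infinite variance with the true weights.

The gain from a larger dimension concerns single coefficients. The error of the whole block is asymptotic to $\sqrt p\,\sigma_n$. The slow rates belong to the estimator (2) and are not lower bounds for other methods.

Several questions remain. We obtain no limit law for the coefficients of $\boldsymbol v$, and we do not treat dense non-Gaussian designs. Theorem 3 excludes the boundary values $\pi=0$ and $\pi=1/2$. With KM weights and non-Gaussian covariates, we identify $Z_\kappa$ but do not prove that it is non-normal.

## 5. Conclusions

For independent inactive covariates with $p\to\infty$ and $p=o(n)$, we have shown the following.

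1. Under C1–C4, the weighted smoothed estimator clips the score of each observation at that observation's error.
2. Under C5, the limit law changes at the dimension $p^*(n)=n^{\pi+o(1)}$. With known or accurately fitted weights, normality holds exactly when $p/p^*(n)\to\infty$.
3. When these covariates are Gaussian, the same $t$-statistic is valid on both sides of the threshold.

## Appendix A

Let $\mathcal F$ be generated by all $(\boldsymbol v_i,y_i,c_i)$, and let $\mathbb E_\xi$ denote expectation given $\mathcal F$. "Whp" means with probability tending to one. We write $A_{n,\zeta}=o_\zeta(1)$ if $\lim_{\zeta\downarrow0}\limsup_n\mathbb P(|A_{n,\zeta}|>s)=0$ for all $s>0$. The subscript $[k]$ refers to the observation with the $k$th largest $z_i$.

We have $\mathbb E(w\mid\boldsymbol v,y)=1$, and $z_i=y_i$ whenever $w_i\ne0$. The derivative

$$\ell_h'(e)=\tau-\int\mathbb I(e+hs<0)K(s)\,ds$$

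is nondecreasing with values in $[\tau-1,\tau]$, and $\ell_h''=K_h$ almost everywhere. By C1, $\sup_{|e|\ge\zeta}K_h(e)\to0$ and $\sup_{|e|\ge\zeta}|\ell_h'(e)-\psi(e)|\to0$ for each $\zeta>0$.

We use four standard facts.

- **(F1)** Independent centered variables $Y_i$ with bounded sub-exponential norms satisfy $\mathbb P(\sum a_iY_i>s)\le2\exp\{-c_1\min(s^2/\sum a_i^2,\ s/\max|a_i|)\}$ [15, Theorem 2.8.2].
- **(F2)** A $k\times p$ matrix $\boldsymbol\Xi$ of independent copies of $\xi_{11}$ satisfies $\|\boldsymbol\Xi\boldsymbol\Xi^T/p-\boldsymbol I\|=o_P(1)$ when $k/p\to0$ [15, Theorem 4.6.1].
- **(F3)** Let $\boldsymbol Y_i$ be independent and let $\varphi_i$ be $a_i$-Lipschitz with $\varphi_i(0)=0$. By symmetrization and contraction [16, Theorem 4.12],
$$\mathbb E\sup_{\|\boldsymbol\theta\|\le r}\Big|\sum_i\{\varphi_i(\boldsymbol Y_i^T\boldsymbol\theta)-\mathbb E\varphi_i(\boldsymbol Y_i^T\boldsymbol\theta)\}\Big|\le4r\Big(\sum_ia_i^2\,\mathbb E\|\boldsymbol Y_i\|^2\Big)^{1/2}.$$
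- **(F4)** For a square-integrable function $\varphi$, and $A$ ranging over half-spaces or slabs of $\mathbb R^k$, the empirical measure satisfies $\mathbb E\sup_A|(\mathbb P_n-\mathbb P)\varphi\mathbb I_A|\le C(k\,\mathbb E\varphi^2/n)^{1/2}$ [17, Theorems 2.6.7 and 2.14.1].

The proof of Theorem 1 needs four lemmas. The first follows the martingale method of Gill [18].

**Lemma A1.** *In case (KM), $\mathbb E\max_{j\ge k}\log^2\omega_{[j]}\le C/k$. In both cases, $\max_i\omega_i=O_P(1)$, and $\max_{j\ge k_n}|\omega_{[j]}-1|=o_P(1)$ whenever $k_n\to\infty$.*

**Proof of Lemma A1.** The Nelson–Aalen error

$$M(t)=\sum_{j:\,z_{[j]}\le t}\frac{1-\delta_{[j]}}j+\log\bar G(\min(t,z_{[1]}))$$

is a local martingale. Its quadratic variation at the stopping time $z_{[k]}$ is at most $\sum_{j\ge k}j^{-2}\le2/k$. Doob's inequality gives $\mathbb E\sup_{t\le z_{[k]}}M(t)^2\le8/k$. Since $1-\hat G(z_{[k]}-)=\prod_{j>k}\{1-(1-\delta_{[j]})/j\}$,

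$$|\log\omega_{[k]}-M(z_{[k]}-)|\le\sum_{j>k}\Big(\log\frac j{j-1}-\frac1j\Big)\le\frac1k .$$

This proves the first assertion. The others follow from it, or directly from (P). □

We now separate the heavy observations. Put

$$\eta=\max\Big\{\frac1{\log(n/p)},\ \big[\mathbb E\,wV^2\mathbb I(w>\sqrt{n/p})\big]^{1/2}\Big\}\to0,$$

$$\mathcal I=\{i:\hat w_i>\eta n/p\},\qquad w_i^\circ=\hat w_i\,\mathbb I(i\notin\mathcal I).$$

Whp, $w_i>\sqrt{n/p}$ for all $i\in\mathcal I$. Markov's inequality therefore gives

$$\sum_{i\in\mathcal I}V_i^2\le\frac p{\eta n}\sum_{i\in\mathcal I}\hat w_iV_i^2=O_P(\eta p)=o_P(p). \tag{A1}$$

Since $\bar H>0$, Lemma A1 shows that for each fixed $T$, uniformly in $i$,

$$|\omega_i-1|\le\Delta_i,\qquad |w_i^\circ-w_i|\le w_i\Delta_i,\qquad \Delta_i=o_P(1)+O_P(1)\,\mathbb I(z_i>T). \tag{A2}$$

The $O_P(1)$ factor does not depend on $T$. In particular, $n^{-1}\sum|w_i^\circ-w_i|V_i=o_P(1)$.

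Let $\mathcal N=\{i:|\varepsilon_i|\le\zeta V_i\}$ be the set of observations near the true quantile. Throughout, $\zeta$ is small enough for C3.

**Lemma A2.** *We have $R=o_P(1)$ and $p/n=O_P(R^2)$. Moreover,*

$$\frac1n\sum_{i\in\mathcal N}\hat w_i^2V_i^2=o_\zeta(1),\qquad \sum_{i\in\mathcal N}\lambda^2\hat w_i^2=o_\zeta(1)\|\boldsymbol u\|^2. \tag{A3}$$

**Proof of Lemma A2.** Since $u_i^2\le\lambda\hat w_i\min(\lambda\hat w_i,|\varepsilon_i|)$,

$$R^2\le O_P(1)\,\frac1n\sum_iw_i\min(\lambda w_i,|\varepsilon_i|).$$

The mean of this average tends to zero by dominated convergence.

Whp, a fixed positive fraction of the observations have $\delta_i=1$ and $|\varepsilon_i|\ge\lambda$. For these, $|u_i|\ge\lambda\min(\tau,1-\tau)$. Thus $n\lambda^2=O_P(\|\boldsymbol u\|^2)$, which is the second assertion.

Finally, the expectation in C3 tends to zero with $\zeta$. Markov's inequality gives (A3). □

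**Lemma A3.** *For $A\ge0$, put*

$$S(A)=\sup_{\|\boldsymbol\theta\|\le1}\frac1n\sum_iw_i^\circ(\boldsymbol x_i^T\boldsymbol\theta)^2\,\mathbb I(|\boldsymbol x_i^T\boldsymbol\theta|>A).$$

*Then $S(0)=O_P(1)$, and $S(A_n)=o_P(1)$ whenever $A_n\to\infty$ in probability.*

**Proof of Lemma A3.** The inequality

$$(s+t)^2\mathbb I(|s+t|>2A)\le4s^2\mathbb I(|s|>A)+4t^2\mathbb I(|t|>A)$$

separates the two blocks. The $\boldsymbol v$ block is handled by Markov's inequality, because $\mathbb EwV^2<\infty$.

For the other block, condition on $\mathcal F$ and assume $n^{-1}\sum w_i^\circ\le2$, which holds whp. Let

$$N_A(\boldsymbol b)^2=\frac1n\sum_iw_i^\circ(|\boldsymbol\xi_i^T\boldsymbol b|-A)_+^2 .$$

For unit $\boldsymbol b$, its conditional mean is at most $Ce^{-c_2A^2}$. Since $w_i^\circ/n\le\eta/p$, (F1) shows that it exceeds this bound by $s\in(0,1)$ with probability at most $2e^{-c_3s^2p/\eta}$. As $\eta\to0$, we may take a union bound over an $s$-net of the sphere with at most $(3/s)^p$ points.

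The function $N_0$ is a seminorm. Taking $A=0$ and $s=1/2$ thus gives $N_0\le C$ on the sphere whp. Also $|N_A(\boldsymbol b)-N_A(\boldsymbol b')|\le N_0(\boldsymbol b-\boldsymbol b')$. Hence, whp,

$$\sup_{\|\boldsymbol b\|\le1}N_A(\boldsymbol b)\le(Ce^{-c_2A^2}+s)^{1/2}+Cs .$$

Now use $t^2\mathbb I(|t|>2A)\le4(|t|-A)_+^2$ and the monotonicity of $S$, and let $A\to\infty$ and $s\to0$. □

Let $\boldsymbol J=\operatorname{diag}(\boldsymbol J_v,f_0\boldsymbol I_p)$ and $\Psi(e,t)=\ell_h(e-t)-\ell_h(e)+t\ell_h'(e)$. As a function of $t$, $\Psi$ is nonnegative, convex and 1-Lipschitz, and it vanishes at 0. Furthermore,

$$\Psi(e,t)=t\int_0^1\{\ell_h'(e)-\ell_h'(e-rt)\}\,dr=t^2\int_0^1(1-r)K_h(e-rt)\,dr. \tag{A4}$$

**Lemma A4.** *Let $\boldsymbol\gamma_n$ be $\mathcal F$-measurable and consistent for $\boldsymbol\gamma^*$. Put $e_i=y_i-\boldsymbol v_i^T\boldsymbol\gamma_n$ and $D(\boldsymbol\theta)=n^{-1}\sum_iw_i^\circ\Psi(e_i,\boldsymbol x_i^T\boldsymbol\theta)$. Then*

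$$\Omega:=\sup_{\|\boldsymbol\theta\|\le4R}\big|D(\boldsymbol\theta)-\tfrac12\boldsymbol\theta^T\boldsymbol J\boldsymbol\theta\big|=o_P(R^2).$$

**Proof of Lemma A4.** Fix $\zeta$. Whp, $|e_i|\ge\zeta/2$ for all $i\notin\mathcal N$. For these indices,

$$\Psi(e_i,t)\le t^2\sup_{|e|\ge\zeta/4}K_h(e)+\frac4\zeta\,t^2\,\mathbb I(|t|>\zeta/4).$$

By Lemma A3 and $R=o_P(1)$, they contribute $o_P(R^2)$ uniformly.

Let $D_{\mathcal N}$ be the contribution of $\mathcal N$. By (F3) and Lemma A2,

$$\mathbb E_\xi\sup_{\|\boldsymbol\theta\|\le4R}|D_{\mathcal N}-\mathbb E_\xi D_{\mathcal N}|\le\frac{16R\sqrt p}n\Big(\sum_{\mathcal N}\hat w_i^2V_i^2\Big)^{1/2}=o_\zeta(1)R^2 .$$

It remains to compute the conditional mean. Write $\boldsymbol\theta=(\boldsymbol\theta_1,\boldsymbol\theta_2)$ and $\bar{\boldsymbol v}=(\boldsymbol v,1)$. For $\boldsymbol t\in\mathbb R^{d+1}$, define

$$\Lambda^\circ(\boldsymbol t)=\frac1n\sum_{\mathcal N}w_i^\circ\Psi(e_i,\bar{\boldsymbol v}_i^T\boldsymbol t),\qquad \Lambda_T(\boldsymbol t)=\frac1n\sum_{\mathcal N}w_i\mathbb I(V_i>T)\Psi(e_i,\bar{\boldsymbol v}_i^T\boldsymbol t).$$

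Then $\mathbb E_\xi D_{\mathcal N}(\boldsymbol\theta)=\mathbb E_\xi\Lambda^\circ(\boldsymbol\theta_1,\boldsymbol\xi_1^T\boldsymbol\theta_2)$. For $i\in\mathcal N$ with $V_i\le T$, the responses $y_i$ are bounded. So (A2) gives $|\Lambda^\circ-\Lambda_0|\le o_P(1)\Lambda_0+O_P(1)\Lambda_T$.

The first formula in (A4) writes $\Psi$ as $\bar{\boldsymbol v}^T\boldsymbol t$ times a mixture of differences of half-space indicators in $(\boldsymbol v,y)$. We apply (F4), using C3, and compute the population mean from the second formula. Uniformly in $\boldsymbol t$, this gives

$$\Lambda_T(\boldsymbol t)=\bar\Lambda_T(\boldsymbol\gamma_n-\boldsymbol\gamma^*,\boldsymbol t)+O_P(n^{-1/2})\|\boldsymbol t\|,$$

where

$$\bar\Lambda_T(\boldsymbol g,\boldsymbol t)=\mathbb E\Big[\mathbb I(V>T)(\bar{\boldsymbol v}^T\boldsymbol t)^2\int_0^1(1-r)\,\phi_h(\boldsymbol v,\boldsymbol v^T\boldsymbol g+r\bar{\boldsymbol v}^T\boldsymbol t)\,dr\Big],$$

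$$\phi_h(\boldsymbol v,s)=\int_{|e|\le\zeta V}K_h(e-s)f(e|\boldsymbol v)\,de .$$

We have $\phi_h\le\bar f$, and $\phi_h(\boldsymbol v,s)\to f(0|\boldsymbol v)$ as $(h,s)\to0$. Consequently $\bar\Lambda_T\le\bar f\,\mathbb E\{V^2\mathbb I(V>T)\}\|\boldsymbol t\|^2$. Also, the ratio

$$\big[\bar\Lambda_0(\boldsymbol g,\boldsymbol t)-\tfrac12\mathbb E\{f(0|\boldsymbol v)(\bar{\boldsymbol v}^T\boldsymbol t)^2\}\big]\big/\|\boldsymbol t\|^2$$

is bounded and tends to zero as $(h,\boldsymbol g,\boldsymbol t)\to0$.

Substitute $\boldsymbol t=(\boldsymbol\theta_1,\boldsymbol\xi_1^T\boldsymbol\theta_2)$. Since $\mathbb E_\xi\|\boldsymbol t\|^4\le CR^4$, the region $\|\boldsymbol t\|>\sqrt R$ contributes $O(R^3)$ to the error from this ratio. Also $n^{-1/2}R=o_P(R^2)$, by Lemma A2 and $p\to\infty$. The leading term averages to $\frac12\boldsymbol\theta^T\boldsymbol J\boldsymbol\theta$. Let $n\to\infty$, then $T\to\infty$, and then $\zeta\to0$. □

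**Proof of Theorem 1.** *Step 1: Centering.* Let $\tilde{\boldsymbol\gamma}$ be the minimizer of smallest norm of $\sum_iw_i^\circ\ell_h(y_i-\boldsymbol v_i^T\boldsymbol\gamma)$. Divide this convex criterion by $n$ and subtract its value at $\boldsymbol\gamma^*$. By (A2) and $\sup|\ell_h-\rho_\tau|=O(h)$, its value at $\boldsymbol\gamma^*+\boldsymbol g$ converges in probability to

$$\mathbb E\{\rho_\tau(\varepsilon-\boldsymbol v^T\boldsymbol g)-\rho_\tau(\varepsilon)\}=\tfrac12\boldsymbol g^T\boldsymbol J_v\boldsymbol g+o(\|\boldsymbol g\|^2).$$

Pointwise convergence in probability of convex functions is uniform on compact sets [19]. Hence $\tilde{\boldsymbol\gamma}$ exists whp and is consistent. We use Lemma A4 with $\boldsymbol\gamma_n=\tilde{\boldsymbol\gamma}$, for which

$$\sum_iw_i^\circ\ell_h'(e_i)\boldsymbol v_i=\boldsymbol 0. \tag{A5}$$

*Step 2: A scalar equation.* For $k>0$, let $\Pi_k(e)$ be the root of the increasing function $x\mapsto x-k\ell_h'(e-x)$. Both $\Pi_k(e)$ and $e-\Pi_k(e)$ are nondecreasing in $e$, so $\Pi_k$ is 1-Lipschitz. Define the $\mathcal F$-measurable vector $\tilde{\boldsymbol u}$ by

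$$\tilde u_i=\Pi_{\lambda\hat w_i}(e_i)\quad(i\in\mathcal I),\qquad \tilde u_i=\lambda\hat w_i\ell_h'(e_i)\quad(i\notin\mathcal I).$$

We claim that

$$\|\tilde{\boldsymbol u}-\boldsymbol u\|=o_P(\|\boldsymbol u\|). \tag{A6}$$

Both $|\tilde u_i|$ and $|u_i|$ are at most $\lambda\hat w_i$, so (A3) handles $\mathcal N$. Outside $\mathcal N$, we have $e_i/\varepsilon_i\to1$ uniformly. If also $i\notin\mathcal I$, then $\lambda\hat w_i\le\eta/f_0<\zeta$ for large $n$. So $u_i=\lambda\hat w_i\psi(\varepsilon_i)$, and $\tilde u_i=u_i(1+o_P(1))$ uniformly.

For the remaining indices, fix $s\in(0,1)$ and let $e\ge\zeta/2$. For small $h$, uniformly in $e$ and $k$, the function defining $\Pi_k(e)$ is nonpositive at $(1-s)\min(e,k\tau)$. It is nonnegative at $k\tau$ and at $(1+s)e$. Thus $\Pi_k(e)/\min(e,k\tau)\in[1-s,1+s]$. Negative $e$ is treated in the same way. So again $\tilde u_i=u_i(1+o_P(1))$ uniformly, which proves (A6).

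Put $\boldsymbol b^0=p^{-1}\sum u_i\boldsymbol\xi_i$. Given $\mathcal F$, the ratio $\|\boldsymbol b^0\|^2/R^2$ is an average of $p$ independent variables with mean 1 and bounded variance, so it tends to 1. A conditional second moment and (A6) give

$$\Big\|p^{-1}\sum_i\tilde u_i\boldsymbol\xi_i-\boldsymbol b^0\Big\|=o_P(R). \tag{A7}$$

*Step 3: A surrogate objective.* Let $\boldsymbol b^\circ=p^{-1}\sum_{i\notin\mathcal I}\tilde u_i\boldsymbol\xi_i$ and

$$\bar Q(\boldsymbol\theta)=\tfrac12\boldsymbol\theta^T\boldsymbol J\boldsymbol\theta-f_0\,\boldsymbol\theta_2^T\boldsymbol b^\circ+\frac1n\sum_{\mathcal I}\hat w_i\ell_h(e_i-\boldsymbol x_i^T\boldsymbol\theta).$$

By (A5), up to an additive constant,

$$Q_h((\tilde{\boldsymbol\gamma},\boldsymbol 0)+\boldsymbol\theta)=\bar Q(\boldsymbol\theta)+D(\boldsymbol\theta)-\tfrac12\boldsymbol\theta^T\boldsymbol J\boldsymbol\theta. \tag{A8}$$

Let $\boldsymbol\theta$ be any random point with $\|\nabla\bar Q(\boldsymbol\theta)\|=o_P(R)$. Put $\nu_i=\lambda\hat w_i\ell_h'(e_i-\boldsymbol x_i^T\boldsymbol\theta)$ for $i\in\mathcal I$. We show that

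$$\|\boldsymbol\nu-\tilde{\boldsymbol u}_{\mathcal I}\|=o_P(\|\boldsymbol u\|),\qquad \|\boldsymbol\theta-(\boldsymbol 0,\boldsymbol b^0)\|=o_P(R). \tag{A9}$$

Let $\boldsymbol A$ have rows $\boldsymbol x_i^T$, $i\in\mathcal I$, and let $\boldsymbol\Xi$ consist of its last $p$ columns. The gradient formula reads

$$\boldsymbol\theta=(\boldsymbol 0,\boldsymbol b^\circ)+\frac{f_0}p\boldsymbol J^{-1}\boldsymbol A^T\boldsymbol\nu+\boldsymbol J^{-1}\nabla\bar Q(\boldsymbol\theta). \tag{A10}$$

By (A1), $|\mathcal I|=o_P(p)$, and the first $d$ columns of $\boldsymbol A$ have norm $o_P(\sqrt p)$. Hence (F2) gives

$$\|(f_0/p)\boldsymbol A\boldsymbol J^{-1}\boldsymbol A^T-\boldsymbol I\|=o_P(1),\qquad \|\boldsymbol A\|=O_P(\sqrt p).$$

Given $\mathcal F$, $\boldsymbol\Xi$ and $\boldsymbol b^\circ$ are independent, so $\mathbb E_\xi\|\boldsymbol\Xi\boldsymbol b^\circ\|^2\le|\mathcal I|\,\|\tilde{\boldsymbol u}\|^2/p=o_P(\|\boldsymbol u\|^2)$. Multiplying (A10) by $\boldsymbol A$ therefore yields

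$$\boldsymbol A\boldsymbol\theta=\boldsymbol\nu+\boldsymbol\chi,\qquad \|\boldsymbol\chi\|=o_P(1)(\|\boldsymbol u\|+\|\boldsymbol\nu\|).$$

The definition of $\nu_i$ now says that $\nu_i=\Pi_{\lambda\hat w_i}(e_i-\chi_i)$. Thus $\|\boldsymbol\nu-\tilde{\boldsymbol u}_{\mathcal I}\|\le\|\boldsymbol\chi\|$. Using $\|\boldsymbol\nu\|\le\|\tilde{\boldsymbol u}\|+\|\boldsymbol\nu-\tilde{\boldsymbol u}_{\mathcal I}\|$ and rearranging proves the first part of (A9). The second follows from (A10) and (A7).

*Step 4: The estimator.* By (A9), the minimizer $\bar{\boldsymbol\theta}$ of $\bar Q$ has norm at most $2R$ whp. The function $\bar Q$ is strongly convex with a fixed modulus. So (A8), Lemma A4 and convexity show that whp the left side of (A8) has minimizers, all within $o_P(R)$ of $\bar{\boldsymbol\theta}$.

Let $\hat{\boldsymbol\theta}=\hat{\boldsymbol\beta}-(\tilde{\boldsymbol\gamma},\boldsymbol 0)$. Apply the gradient inequality for the convex function $D$ with steps of length $sR$, where $0<s\le1$. Whp,

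$$\|\nabla\bar Q(\hat{\boldsymbol\theta})\|=\|\nabla D(\hat{\boldsymbol\theta})-\boldsymbol J\hat{\boldsymbol\theta}\|\le\tfrac12sR\|\boldsymbol J\|+\frac{2\Omega}{sR}.$$

Since $s$ is arbitrary, (A9) applies to $\hat{\boldsymbol\theta}$. This proves consistency, $\|\hat{\boldsymbol b}\|/R\to1$, the first part of (4), and

$$\|\hat{\boldsymbol\gamma}-\tilde{\boldsymbol\gamma}\|=o_P(R). \tag{A11}$$

The coordinates of $\boldsymbol Y=(\hat{\boldsymbol b}-\boldsymbol b^0)/R$ are exchangeable. Therefore

$$\mathbb E\{pY_1^2\,\mathbb I(\|\boldsymbol Y\|\le1)\}=\mathbb E\{\|\boldsymbol Y\|^2\,\mathbb I(\|\boldsymbol Y\|\le1)\}\to0,$$

which gives the second part of (4).

It remains to compare $\hat{\boldsymbol u}$ with $\tilde{\boldsymbol u}$. The sets $\mathcal I$ and $\mathcal N$ are covered by (A9) and (A3). For all other indices, whp $|\ell_h'(e_i-t)-\ell_h'(e_i)|\le4|t|/\zeta$ for every $t$. Their contribution to $\|\hat{\boldsymbol u}-\tilde{\boldsymbol u}\|^2$ is at most

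$$\frac{16}{\zeta^2}\cdot\frac{\lambda\eta}{f_0}\sum_iw_i^\circ(\boldsymbol x_i^T\hat{\boldsymbol\theta})^2=O_P(\eta pR^2)=o_P(\|\boldsymbol u\|^2),$$

by Lemma A3. Together with (A6), this completes the proof. □

**Proof of Theorem 2.** For $T\in[-\infty,\infty)$, let

$$f_T(\boldsymbol\beta)=\frac1{2nh_0}\sum_i\min(w_i,h_0^{-1})\,\mathbb I(y_i>T,\ |y_i-\boldsymbol x_i^T\boldsymbol\beta|\le h_0).$$

By (F4), it differs from its mean by $O_P(h_0^{-2}\sqrt{p/n})=o_P(1)$, uniformly in $\boldsymbol\beta$. The mean is

$$\mathbb E\,\frac1{2h_0}\int_{|t-\boldsymbol x^T\boldsymbol\beta|\le h_0,\ t>T}\min\{1,\bar G(t)/h_0\}\,f(t-\boldsymbol v^T\boldsymbol\gamma^*|\boldsymbol v)\,dt .$$

Along any deterministic sequence with $\|\boldsymbol\beta-\boldsymbol\beta^*\|\to0$, this tends to $f_0$ when $T=-\infty$, by bounded convergence. For finite $T$, its upper limit is at most $\bar f\,\mathbb P(\boldsymbol v^T\boldsymbol\gamma^*\ge T)$.

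Since $|\min(\omega w,s)-\min(w,s)|\le|\omega-1|\min(w,s)$, (A2) gives

$$|\hat f-f_{-\infty}(\hat{\boldsymbol\beta})|\le o_P(1)f_{-\infty}(\hat{\boldsymbol\beta})+O_P(1)f_T(\hat{\boldsymbol\beta}).$$

Letting $T\to\infty$ shows that $\hat f\to f_0$. As $\hat\sigma=(f_0/\hat f)\|\hat{\boldsymbol u}\|/p$, Theorem 1 gives $\hat\sigma/\sigma_n\to1$ and

$$\hat b_1/\hat\sigma=\sum_iu_i\xi_{i1}/\|\boldsymbol u\|+o_P(1).$$

Given $\mathcal F$, the leading term is exactly standard normal in the Gaussian case. In the other case, Lindeberg's theorem applies. □

**Proof of Theorem 3.** Put $g(s)=1/\bar G(q(s))$ and $\pi(t)=\mathbb P(\delta=1\mid z=t)$. From $d\log\bar G=(1-\pi(t))\,d\log\bar H$ we obtain

$$\log g(s)=\int_1^s\{1-\pi(q(r))\}\frac{dr}r. \tag{A12}$$

So $g$ is regularly varying with index $1-\pi$. Since $\bar F(q(s))=g(s)/s$, the orders in (5) follow. We use the uniform convergence, Potter, Karamata and inversion theorems for regularly varying functions [20, Section 1.5].

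The variables $U_i=\bar H(z_i)$ are uniform. Almost surely, $z_i=q(1/U_i)$ and $w_i=\delta_ig(1/U_i)$. For fixed $L$ and $m\to\infty$, Karamata's theorem gives

$$\mathbb E\sum_iw_i^2\,\mathbb I(mU_i>L)\le n\int_{L/m}^1g(1/x)^2dx\sim\frac nm\,g(m)^2\,\frac{L^{2\pi-1}}{1-2\pi}. \tag{A13}$$

*(i)* Given all the $z_i$, the $\delta_i$ are independent Bernoulli($\pi(z_i)$) variables. Hence $(nU_{[k]},\delta_{[k]})_k$ converges to $(\Gamma_k,B_k)_k$ in finite-dimensional distributions. In case (P), it follows that $(\hat w_{[k]}/g(n))_k$ converges to $(W_k)_k$ in the same sense.

In case (KM), for $k<l$,

$$\frac{\hat w_{[k]}}{g(n)}=\delta_{[k]}\,l^{\pi-1}\prod_{j=k+1}^l\Big(1-\frac{1-\delta_{[j]}}j\Big)^{-1}\cdot\frac{l^{1-\pi}\,\omega_{[l]}\,g(1/U_{[l]})}{g(n)} .$$

By Lemma A1 and $\Gamma_l/l\to1$, the last factor tends to 1 in probability as $n\to\infty$ and then $l\to\infty$. The limit defining $W_k$ exists and is positive, because $\sum_j(\pi-B_j)/j$ converges almost surely. The same convergence therefore holds in this case.

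By C5, $z_{[k]}/q(n)\to1$ and $V_{[k]}=O_P(1)$. So $\varepsilon_{[k]}/q(n)\to1$ on $\{\delta_{[k]}=1\}$. Since $pr_n=\lambda\tau g(n)$ and $q(n)/(pr_n)\to1/\kappa$, we obtain, in finite-dimensional distributions,

$$\big(u_{[k]}/(pr_n)\big)_k\Rightarrow\big(\min(W_k,1/\kappa)\big)_k .$$

Apply (A13) with $m=n$ and $L=l/2$, and note that $\mathbb P(\Gamma_l>l/2)\to1$. It follows that $\sum_{k>l}u_{[k]}^2/(pr_n)^2\to0$ in probability as $n\to\infty$ and then $l\to\infty$.

In case (P), $\sum W_k^2<\infty$ almost surely because $\Gamma_k\sim k$. In case (KM),

$$\mathbb E\{1-(1-B_j)/j\}^{-2}=1+2(1-\pi)/j+O(j^{-2}),$$

so Fatou's lemma gives $\mathbb EW_k^2\le Ck^{2\pi-2}$. This is summable, and $Z_\kappa$ has finite variance. Conditional variances now control the tails of both series, and (4) yields

$$\hat b_1/r_n\Rightarrow Z_\kappa,\qquad \sigma_n^2/r_n^2\Rightarrow\Theta:=\sum_k\min(W_k,1/\kappa)^2\in(0,\infty). \tag{A14}$$

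In case (P), the nonzero $W_k$ form a Poisson process with intensity $\pi\alpha s^{-\alpha-1}ds$. If $\varphi$ is the characteristic function of $\xi_{11}$, then

$$\mathbb Ee^{\mathrm itZ_\kappa}=\exp\int_0^\infty\{\varphi(t\min(s,1/\kappa))-1\}\,\pi\alpha s^{-\alpha-1}ds .$$

This law is infinitely divisible with nonzero Lévy measure, so it is not normal. For $\kappa=0$, scaling shows that it is strictly $\alpha$-stable.

In case (KM) with Gaussian entries, $Z_\kappa$ is a centered normal mixture with variance $\Theta$. By uniqueness of Laplace transforms, it is normal only if $\Theta$ is constant. But changing $B_1$ changes the first term of $\Theta$ and no other.

*(ii)* The function $p^*(s)/s$ is regularly varying with index $\pi-1$. So $m=m_n$ exists and equals $(n/p)^{\alpha+o(1)}$, which gives the order in (6). Put $k_n=n/m$. Potter's bounds and $p/p^*(n)\to\infty$ imply $k_n\to\infty$. The definition of $m$ means that $\lambda\tau g(m)\sim q(m)$. Consequently

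$$s_n/r_n\asymp\sqrt{k_n}\,g(m)/g(n)=k_n^{\pi-1/2+o(1)}\to0 .$$

Fix $L>1$ and divide the observations into three groups.

- If $mU_i>L$, use $|u_i|\le\lambda\hat w_i$ and (A13). This group contributes $O_P(L^{2\pi-1})\,k_nq(m)^2$ to $\|\boldsymbol u\|^2$.
- If $mU_i<1/L$, use $u_i^2\le2z_i^2+CV_i^2$. By C5, the expected contribution is at most
$$Cn\int_0^{1/(Lm)}\{q(1/x)^2+1\}dx\sim Ck_nq(m)^2/L.$$
- If $1/L\le mU_i\le L$, the rank of $z_i$ from the top is whp at least $k_n/(2L)$. So $\omega_i\to1$ uniformly in this group.

The score $u_i$ is the projection of $\varepsilon_i$ onto an interval, and projection is 1-Lipschitz. In the third group we therefore have, uniformly,

$$\Big|\frac{u_i}{q(m)}-\delta_i\min\{1,(mU_i)^{\pi-1}\}\Big|\le o_P(1)+\frac{CV_i}{q(m)}. \tag{A15}$$

By C5, the squares of the right side sum to $o_P(k_n)$ over the group. By Chebyshev's inequality, the group contributes

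$$k_nq(m)^2\Big\{\pi\int_{1/L}^L\min(1,x^{2\pi-2})\,dx+o_P(1)\Big\}$$

to $\|\boldsymbol u\|^2$. As $L\to\infty$, the integral tends to $2(1-\pi)/(1-2\pi)$. Hence $\sigma_n/s_n\to1$.

In the third group, $\max|u_i|\le\lambda\max\hat w_i=O_P(q(m))$, while the other two groups are negligible as $L\to\infty$. So $\max_i|u_i|=o_P(\|\boldsymbol u\|)$, and Theorem 2 gives both normal limits.

The approximation (A15) is the same for (P) and (KM). The two vectors $\boldsymbol u$ thus differ by $o_P(ps_n)$ in norm. By (4) and a conditional variance bound, the two estimates differ by $o_P(s_n)$.

*(iii)* Sufficiency is (ii). If $p/p^*(n)$ does not tend to infinity, it has a finite limit along a subsequence. There, (i) gives a nondegenerate non-normal limit. The convergence of types theorem excludes a normal limit under any other normalization. □

**Proof of Theorem 4.** We first show that

$$\boldsymbol S:=\frac1n\sum_iw_i^\circ\ell_h'(\varepsilon_i)\boldsymbol v_i=o_P(R). \tag{A16}$$

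Passing to subsequences, we may assume that $p/p^*(n)\to\kappa\in[0,\infty]$. We have

$$\|\boldsymbol S\|\le\Big\|\frac1n\sum_iw_i\ell_h'(\varepsilon_i)\boldsymbol v_i\Big\|+\frac1n\sum_iw_i|\omega_i-1|V_i+\frac1n\sum_{\mathcal I}\hat w_iV_i .$$

The first average has mean $O(h^2)$, because $K$ is symmetric and $f$ is Lipschitz. Split it at $z_i=q(n)$. By C5 and (A13), the lower part has variance $O(g(n)^2/n^2)=O(r_n^2)$. The upper part has expected norm at most $C\bar F(q(n))$. So the first term is $O_P(h^2+r_n)$.

In the other two terms, conditioning on all $(y_i,c_i)$ and using C5 removes the factors $V_i$. The second term is $O_P(r_n)$ by assumption in case (P).

In case (KM), Daniels' identity [21, Section 9.1] states that $U_{[k]}\ge k/(Ln)$ for all $k$ with probability $1-1/L$. On this event, (A12) gives $w_{[k]}\le C_L\,g(n)k^{-\vartheta}$ for a fixed $\vartheta\in(1/2,1-\pi)$. Also $|\omega-1|\le\max(1,\omega)|\log\omega|$, and $\mathbb E|\log\omega_{[k]}|\le Ck^{-1/2}$ by Lemma A1. Since $\sum k^{-\vartheta-1/2}<\infty$, the second term is again $O_P(r_n)$.

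Whp, every $i\in\mathcal I$ has $w_i>(n/p)/\log^2(n/p)$. By regular variation,

$$\mathbb E\,w\mathbb I(w>x)=\mathbb P\{1/\bar G(y)>x\}\le x^{1-\alpha+o(1)}.$$

So the third term is $O_P(\Upsilon)$, with $\Upsilon=(p/n)^{\alpha-1+o(1)}$.

We now compare these bounds with $R$. Lemma A2 gives $h^2=o_P(R)$.

If $\kappa<\infty$, then $R$ has exact order $\sqrt p\,r_n$ in probability by (A14), and $p\le n^{\pi+o(1)}$. Thus $r_n=o_P(R)$, and

$$\frac{\Upsilon}{\sqrt p\,r_n}=p^{\alpha-3/2}n^{-\pi(\alpha-1)+o(1)}\le n^{-\pi\min(\alpha-1,\,1/2)+o(1)}\to0 .$$

If $\kappa=\infty$, then $R^2/(ps_n^2)\to1$ and $ps_n^2=(p/n)^{\alpha-1+o(1)}$, so $\Upsilon=o_P(R)$. Moreover, $ps_n^2\asymp q(m_n)\bar F(q(m_n))\ge\bar F(q(n))$ for large $n$, so $r_n=o_P(R)$. This proves (A16).

Apply Lemma A4 with $\boldsymbol\gamma_n=\boldsymbol\gamma^*$ and $\boldsymbol\theta_2=\boldsymbol 0$. Uniformly on $\|\boldsymbol g\|\le R$, the centered criterion defining $\tilde{\boldsymbol\gamma}$ equals

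$$-\boldsymbol S^T\boldsymbol g+\tfrac12\boldsymbol g^T\boldsymbol J_v\boldsymbol g+o_P(R^2).$$

Convexity and (A16) give $\tilde{\boldsymbol\gamma}-\boldsymbol\gamma^*=o_P(R)$. By (A11), $\hat{\boldsymbol\gamma}-\boldsymbol\gamma^*=o_P(R)$.

Finally, let the columns of $\boldsymbol O$ be an orthonormal basis of the orthogonal complement of $\boldsymbol\Sigma^{1/2}\boldsymbol\beta_1$. With $\boldsymbol\xi=\boldsymbol O^T\boldsymbol\Sigma^{-1/2}\boldsymbol X$, model (7) takes the form of Section 2, with $\boldsymbol\gamma^*=(\beta_0,\varsigma)$. The estimator is equivariant under linear changes of covariates, so

$$\boldsymbol a^T(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_1)=(\hat\gamma_2/\varsigma-1)\,\boldsymbol a^T\boldsymbol\beta_1+\bar{\boldsymbol a}^T\hat{\boldsymbol b},\qquad \bar{\boldsymbol a}=\boldsymbol O^T\boldsymbol\Sigma^{-1/2}\boldsymbol a .$$

The first term is $o_P(R/\sqrt p)=o_P(\sigma_n)$, and $\|\bar{\boldsymbol a}\|^2=1-(\boldsymbol a^T\boldsymbol\beta_1)^2/\varsigma^2\to1$. By rotational invariance, $\bar{\boldsymbol a}^T\hat{\boldsymbol b}/\|\bar{\boldsymbol a}\|$ has the same law as $\hat b_1$. This holds jointly with $\hat\sigma$ and $\sigma_n$, and jointly for both kinds of weights. Theorems 2 and 3 complete the proof. □

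## References

1. Bang, H.; Tsiatis, A.A. Median regression with censored cost data. *Biometrics* **2002**, *58*, 643–649.
2. Fernandes, M.; Guerre, E.; Horta, E. Smoothing quantile regressions. *J. Bus. Econ. Stat.* **2021**, *39*, 338–357.
3. He, X.; Pan, X.; Tan, K.M.; Zhou, W.X. Smoothed quantile regression with large-scale inference. *J. Econom.* **2023**, *232*, 367–388.
4. He, X.; Pan, X.; Tan, K.M.; Zhou, W.X. Scalable estimation and inference for censored quantile regression process. *Ann. Stat.* **2022**, *50*, 2899–2924.
5. Wang, M.; Ma, X.; Wang, X.; Wang, J.; Zhou, X.; Gao, Q. Smoothing estimation of parameters in censored quantile linear regression model. *Mathematics* **2025**, *13*, 192.
6. Khan, S.; Tamer, E. Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **2010**, *78*, 2021–2042.
7. Ma, X.; Wang, J. Robust inference using inverse probability weighting. *J. Am. Stat. Assoc.* **2020**, *115*, 1851–1860.
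8. Avella-Medina, M.; Davis, R.; Samorodnitsky, G. Estimating quantile treatments without strict overlap. *arXiv* **2025**, arXiv:2506.18215.
9. Pournaderi, M. Weighted conformal prediction under covariate shift: Process limits, estimated weights and efficiency. *arXiv* **2026**, arXiv:2611.20052.
10. El Karoui, N.; Bean, D.; Bickel, P.J.; Lim, C.; Yu, B. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **2013**, *110*, 14557–14562.
11. El Karoui, N.; Purdom, E. Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **2018**, *19*, 1–66.
12. Adomaityte, U.; Defilippis, L.; Loureiro, B.; Sicuro, G. High-dimensional robust regression under heavy-tailed data: Asymptotics and universality. *arXiv* **2023**, arXiv:2309.16476.
13. Bellec, P.C.; Shen, Y.; Zhang, C.H. Asymptotic normality of robust M-estimators with convex penalty. *arXiv* **2021**, arXiv:2107.03826.
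14. Zhao, Q.; Sur, P.; Candès, E.J. The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli* **2022**, *28*, 1835–1861.
15. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
16. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
17. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
18. Gill, R. Large sample behaviour of the product-limit estimator on the whole line. *Ann. Stat.* **1983**, *11*, 49–58.
19. Pollard, D. Asymptotics for least absolute deviation regression estimators. *Econom. Theory* **1991**, *7*, 186–199.
20. Bingham, N.H.; Goldie, C.M.; Teugels, J.L. *Regular Variation*; Cambridge University Press: Cambridge, UK, 1987.
21. Shorack, G.R.; Wellner, J.A. *Empirical Processes with Applications to Statistics*; Wiley: New York, NY, USA, 1986.
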